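# On the Exponential Base of Extended Formulations for Hitting Set and Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchanan showed that the convex hull of the size-$k$ solutions of an $n$-element instance of $d$-HITTING SET has an extended formulation with $O(d^k n)$ inequalities. We ask how far the base $d$ can be lowered, and determine the best base up to a factor $O(\log d\log\log d)$. For every $d\ge 2$, size $O((0.9d)^k n)$ is enough. For every sufficiently large $d$ and infinitely many $k$, some instance with $O_d(k)$ elements requires size $\left(cd/(\log d\log\log d)\right)^k$, where $c>0$ is an absolute constant. For graphs, with the vertex cover number as the parameter in place of $k$, we find the best bases exactly: $3^{1/3}$ for the vertex cover polytope, and $2$ for its cardinality-constrained version.

*Keywords:* extended formulation, hitting set, vertex cover, fixed-parameter tractable, nonnegative rank, lower bound

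## 1. Introduction

A vertex cover, or hitting set, of a hypergraph $H=(V,E)$ is a set of vertices that meets every edge. The *rank* of $H$ is the size of its largest edge, and $d$-HITTING SET is the vertex cover problem in rank at most $d$. Writing $x^C$ for the characteristic vector of $C$, the associated polytopes are

$$\mathrm{VC}(H):=\mathrm{conv}\{x^C \mid C\text{ is a vertex cover of }H\},$$
$$\mathrm{VC}_k(H):=\mathrm{conv}\{x^C \mid C\text{ is a vertex cover of }H,\ |C|=k\}.$$

Buchanan [3] gave an extended formulation of size $O(d^kn)$ for $\mathrm{VC}_k(H)$ when $H$ has $n$ vertices and rank at most $d$. It uses one small polytope for each minimal cover of size at most $k$, and there are at most $d^k$ such covers. For graphs, he lowered the base from $2$ to $1.47$.

The count $d^k$ is attained by $k$ disjoint edges. This example says nothing about formulations, because its polytope is a product of simplices with only $dk$ facets. So the base $d$ might be an artifact of the construction. Could it be replaced by $\sqrt d$, by $\log d$, or by a constant?

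To make the question precise, let $\beta_d$ be the infimum of all $\beta\ge1$ such that the polytopes $\mathrm{VC}_k(H)$ in rank at most $d$ have extended formulations of size $\beta^kn^{O(1)}$. The degree of the polynomial may depend on $d$ and $\beta$. We study the growth of $\beta_d$, a question we have not seen raised before.

### 1.1. Our contributions

Our main result is that, for an absolute constant $c>0$ and all sufficiently large $d$,

$$\frac{c\,d}{\log d\,\log\log d}\;\le\;\beta_d\;\le\;0.9\,d .$$

Thus $\beta_d=d^{1-o(1)}$, although enumerating the minimal covers loses a constant factor in the base. The upper bound holds for every $d\ge2$. The lower bound uses no complexity assumption and applies to all linear extended formulations. We do not close the gap between the two bounds.

The same lower bound technique gives exact answers for graphs when the parameter is the size $\tau$ of a minimum vertex cover. Up to factors polynomial in $n$, the best base is $3^{1/3}$ for $\mathrm{VC}(G)$. It is $2$ for $\mathrm{VC}_k(G)$ with unrestricted $k$, even when $G$ is bipartite.

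### 1.2. Preliminaries and related work

**Definition 1.** *The* extension complexity $\mathrm{xc}(P)$ *of a polytope $P$ is the least number of facets of a polyhedron that has $P$ as an affine image.*

Passing to a face or to an affine image does not increase extension complexity. In particular, the map $x\mapsto\mathbf 1-x$ lets us replace the vertex covers of a graph by its independent sets. We write $[n]:=\{1,\dots,n\}$ and $x(B):=\sum_{i\in B}x_i$. We use two standard results.

**Theorem 1** (Balas [1]). *For polytopes $P^1,\dots,P^q\subseteq\mathbb R^n$, the convex hull of their union has extension complexity at most $\sum_{i}(\mathrm{xc}(P^i)+1)$.*

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Theorem 2** (Yannakakis [21]; see also [8]). *Let $P$ be a polytope of positive dimension. Given finitely many points $v^j\in P$ and affine functions $g_i$ that are nonnegative on $P$, the matrix $(g_i(v^j))$ has nonnegative rank at most $\mathrm{xc}(P)$.*

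Lower bounds for independent set polytopes rose from $2^{\Omega(\sqrt n)}$ [8] to $2^{\Omega(n/\log n)}$ [10], and Pelleriti and Pokutta [17] recently obtained $2^{\Omega(n)}$. By an observation in [3], the last bound implies $\beta_d\ge\beta_2>1$. We know of no published lower bound on $\beta_d$ that grows with $d$.

On the other side, search trees for the weighted and counting versions of $d$-HITTING SET have base $d-1+o(1)$ [6, 7]. Algorithms need not obey our lower bound. Kundu et al. [15] solve $d$-HITTING SET in time $2^{o(k)}n^{O(1)}$ for fixed $d$, assuming a subexponential algorithm for 3-SAT, whose existence has recently been claimed.

Our upper bound follows the plan of [3], which applies Theorem 1 to a decomposition of the covers of a graph due to Chen et al. [5]. Our pieces and splitting rule are essentially those of Wild's enumeration algorithm [20]. What we add is an ordering of the branches and a measure, in the style of [9], that bounds the number of pieces.

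Our lower bound combines several known ideas.

- We compose a function with an indexing gadget, as in the pattern matrix method [19], and decompose rank-one terms into indicators of subcubes, as in [4, 11, 14]. See [13] for a recent semidefinite counterpart.
- The function counts violated parity constraints, as in [10], and is tested against a functional of the kind introduced by Grigoriev [12].
- We use large alphabets to make almost all variables matter, as Beck and Impagliazzo [2] did for resolution.

The lifting theorems of [4, 11, 13, 14] let the gadget grow with the number of variables or lose a constant factor in the exponent. We can afford neither, so we prove all the statements that we need.

## 2. Smaller Formulations for Vertex Cover in Hypergraphs

In this section we show that $\beta_d\le0.9d$. Fix $d\ge2$ and define

$$b_0:=\tfrac34d,\qquad \phi(b):=\tfrac35b+\tfrac25\min\{b,b_0\},\qquad \lambda:=\phi(d)=0.9d .$$

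When a cover is known to meet a set of $b$ vertices, the usual search tree tries all $b$ of them. We postpone that choice and charge only $\phi(b)$ for it. The first lemma shows that this charge pays for all later branching.

**Lemma 1.** *Let $t\ge0$, let $a_0\ge0$, and let $0<a_i<b_i\le d$ for $i\in[t]$, where $a_0+a_1+\dots+a_t\le d$. Put $\alpha_i:=\phi(a_i)/\phi(b_i)$ and $\sigma_i:=\phi(b_i-a_i)/\phi(b_i)$. The pairs $(a_i,b_i)$ can be ordered so that*

$$\sum_{i=1}^t\alpha_i\prod_{j<i}\sigma_j+\frac{\phi(a_0)}{\lambda}\prod_{j=1}^t\sigma_j\le1 .\tag{1}$$

*Proof.* Let $W_{t+1}:=\phi(a_0)/\lambda\le 1$ and $W_i:=\alpha_i+\sigma_iW_{i+1}$. The left side of (1) is $W_1$.

Place the pairs with $b_i\le b_0$ first. They satisfy $\alpha_i+\sigma_i=1$, so $W_{i+1}\le1$ implies $W_i\le1$. We may therefore delete them and assume that $t\ge1$ and that every $b_i>b_0$. Order the pairs so that $a_1=\max_{i\in[t]}a_i$. Put

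$$\theta_i:=\frac{4a_i}{5d},\qquad Y_i:=1-\tfrac35W_i .$$

The slope of $\phi$ is at least $3/5$ and $\phi(a_i)\le a_i$, so $\sigma_i\le1-\frac35\alpha_i$. This gives $Y_i\ge(1-\frac35\alpha_i)Y_{i+1}$. Also $\frac35\alpha_i\le\theta_i<1$, since $\phi(b_i)\ge b_0$. As $Y_{t+1}>0$, we obtain

$$Y_2\ge Y_{t+1}\prod_{i=2}^t(1-\theta_i).\tag{2}$$

For the first pair, let $u:=\min\{a_1,b_0\}$ and $v:=\min\{b_1-a_1,b_0\}$. Since $(b_0-u)(b_0-v)\ge0$,

$$\phi(a_1)+\phi(b_1-a_1)-\phi(b_1)=\tfrac25(u+v-b_0)\le\frac{2uv}{5b_0}\le\tfrac23\theta_1\,\phi(b_1-a_1).$$

Dividing by $\phi(b_1)$ shows that $W_1\le1-\sigma_1(1-\frac23\theta_1-W_2)$. It is thus enough to prove $W_2\le1-\frac23\theta_1$, which is the same as $Y_2\ge\frac25(1+\theta_1)$. By (2), this follows from

$$\frac{1+\theta_1}{\prod_{i\ge2}(1-\theta_i)}\le\tfrac52Y_{t+1}=\frac52-\frac{5\phi(a_0)}{3d}.\tag{3}$$

Let $\zeta:=1-a_0/d\in[0,1]$ and $X:=\sum_{i\in[t]}\theta_i\le0.8\zeta$. For $i\ge2$ we have $\theta_i\le\min\{\theta_1,0.4\}$. On $[0,0.4]$ we have $-\ln(1-\theta)\le\theta+0.7\theta^2$, because $(-\ln(1-\theta)-\theta)/\theta^2$ is increasing and is below $0.7$ at $\theta=0.4$. So the logarithm of the left side of (3) is at most

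$$X+0.7\,\theta_1(X-\theta_1)\le X+0.175X^2\le0.8\zeta+0.112\zeta^2 .$$

As a function of $\zeta$, the right side of (3) is affine on $[0,\frac14]$ and on $[\frac14,1]$. Its values at $0,\frac14,1$ are $1,\frac54,\frac52$. The convex function $\exp(0.8\zeta+0.112\zeta^2)$ takes the values $1$, $e^{0.207}<\frac54$ and $e^{0.912}<\frac52$ at these points. This proves (3). $\square$

A *block family* is a family of pairwise disjoint nonempty subsets of $V$, called blocks, each of size at most $d$. A set is *consistent* with the family if it meets every block. The family is *complete* if every edge of $H$ contains a block. Every set consistent with a complete family is a vertex cover.

**Lemma 2.** *If $H$ has rank at most $d$, then there is a collection of at most $(0.9d)^k$ complete block families such that every vertex cover of size at most $k$ is consistent with one of them.*

*Proof.* We build a tree of block families, rooted at the empty family. Complete families are leaves.

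If $\mathcal B$ is not complete, choose an edge $e$ that contains no block. Let $B_1,\dots,B_t$ be the blocks meeting $e$, and let $e_0:=e\setminus\bigcup_iB_i$. Order these blocks by Lemma 1, with $a_0=|e_0|$, $a_i=|B_i\cap e|$ and $b_i=|B_i|$. The children of $\mathcal B$ are as follows.

- For $i\in[t]$, child $i$ replaces $B_i$ by $B_i\cap e$, and replaces $B_j$ by $B_j\setminus e$ for all $j<i$.
- If $e_0\ne\emptyset$, child $t+1$ replaces every $B_j$ by $B_j\setminus e$ and adds the block $e_0$.

Children with more than $k$ blocks are discarded. Each step creates or shrinks a block, so the depth is at most $dk$.

Let $C$ be a cover of size at most $k$ that is consistent with $\mathcal B$. Take the least $i$ for which $C$ meets $B_i\cap e$, or $i=t+1$ if there is none. Then $C$ is consistent with child $i$. This child has at most $|C|\le k$ blocks and is kept. Hence $C$ is consistent with some complete leaf.

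To count these leaves, give each family the weight

$$\Phi(\mathcal B):=\lambda^{k-|\mathcal B|}\prod_{B\in\mathcal B}\phi(|B|).$$

By (1), the children of a node have total weight at most that of the node. The root has weight $\lambda^k$. Every node has weight at least $1$, since $\lambda\ge1$ and $\phi(1)=1$. So there are at most $\lambda^k$ leaves. $\square$

**Theorem 3.** *If $d\ge2$ and $H$ has $n$ vertices and rank at most $d$, then $\mathrm{xc}(\mathrm{VC}_k(H))\le(0.9d)^k(3n+1)$.*

*Proof.* For each family $\mathcal B$ from Lemma 2, let

$$P(\mathcal B):=\{x\in[0,1]^V\mid x(V)=k,\ \ x(B)\ge1\text{ for all }B\in\mathcal B\}.$$

This system has at most $3n$ inequalities. If the vertices of each block are listed consecutively, its matrix is an interval matrix and hence totally unimodular. So $P(\mathcal B)$ is the convex hull of the $k$-sets consistent with $\mathcal B$, all of which are covers. By Lemma 2, $\mathrm{VC}_k(H)$ is the convex hull of the union of the $P(\mathcal B)$. Now apply Theorem 1. $\square$

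## 3. Lower Bounds for Vertex Cover in Hypergraphs

We first find polytopes whose extension complexity is close to their number of vertices. We then embed them in $\mathrm{VC}_k(H)$ while wasting only an $O(1/\log d)$ fraction of the budget $k$.

**Definition 2.** *Let $\mathcal S=(S_1,\dots,S_m)$ be a list of subsets of $[K]$, called* scopes. *For $\xi\in[Q]^K$, let $\mu(\xi)$ be the 0-1 vector indexed by the pairs $(j,a)$ with $j\in[m]$ and $a\in[Q]^{S_j}$, whose entry $(j,a)$ is $1$ exactly when $\xi|_{S_j}=a$. The* marginal polytope *is $\mathrm{MAR}_Q(\mathcal S):=\mathrm{conv}\{\mu(\xi)\mid\xi\in[Q]^K\}$.*

We need some notation. Let $\Sigma_1,\dots,\Sigma_K$ be sets of size $p$, and let $\Sigma:=\prod_i\Sigma_i$. A *subcube* $\rho$ of $\Sigma$ is obtained by fixing some coordinates. We write $|\rho|$ for the number of fixed coordinates and $\mathbf 1_\rho$ for the indicator function of $\rho$.

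The letter $y$ denotes a tuple of maps $y_i:[Q]\to\Sigma_i$, and $y(\xi):=(y_1(\xi_1),\dots,y_K(\xi_K))\in\Sigma$. All expectations are uniform, and $\|u\|^2:=\mathbb E[u^2]$.

**Lemma 3.** *For every $u:[Q]^K\to\mathbb R_{\ge0}$ there are functions $c_\rho(y)\ge0$, one for each subcube $\rho$, such that*

$$p^K\,\mathbb E_\xi\big[u(\xi)\,\mathbf 1\{y(\xi)=z\}\big]=\sum_\rho c_\rho(y)\,\mathbf 1_\rho(z)\quad\text{for all }y\text{ and }z,\tag{4}$$

*and $\|c_\rho\|^2\le(2p^2/Q)^{|\rho|}\,\|u\|^2$.*

*Proof.* We use induction on $K$. The case $K=0$ is trivial. Write $\xi=(\xi_1,\xi')$, and split $y$ and $z$ in the same way. Given $y_1$, define for $a\in\Sigma_1$

$$w_a(\xi'):=p\,\mathbb E_{\xi_1}\big[u(\xi_1,\xi')\,\mathbf 1\{y_1(\xi_1)=a\}\big],\qquad u_*:=\min_bw_b,\qquad u_a:=w_a-u_* .$$

These functions of $\xi'$ are nonnegative. The average of $w_a$ over $a$ is $\bar u(\xi'):=\mathbb E_{\xi_1}u(\xi_1,\xi')$. Hence $0\le u_*\le\bar u$, and

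$$\|u_*\|\le\|u\|.\tag{5}$$

Now fix $\xi'$ and let $y_1$ be random. Its $Q$ values are independent, so $w_b(\xi')$ has mean $\bar u(\xi')$ and variance at most $(p/Q)\,\mathbb E_{\xi_1}[u(\xi_1,\xi')^2]$. Pointwise, $u_a^2\le2\sum_b(w_b-\bar u)^2$. Therefore

$$\mathbb E_{y_1}\|u_a\|^2\le(2p^2/Q)\,\|u\|^2 .\tag{6}$$

The left side of (4) equals

$$p^{K-1}\,\mathbb E_{\xi'}\big[(u_*(\xi')+u_{z_1}(\xi'))\,\mathbf 1\{y'(\xi')=z'\}\big].$$

For each fixed $y_1$, apply the induction hypothesis to $u_*$ and to every $u_a$. Use the coefficients of $u_*$ for the subcubes in which $z_1$ is free, and those of $u_a$ for the subcubes that fix $z_1=a$. This gives (4). The norm bound follows by averaging over $y_1$ and using (5) and (6). $\square$

**Lemma 4.** *Let $f:\Sigma\to\mathbb R_{\ge0}$ and $\psi:\Sigma\to\mathbb R$ satisfy $\mathbb E[\psi f]\le-1$, and suppose that $\mathbb E[\psi\mathbf 1_\rho]\ge0$ whenever $|\rho|\le D$. If $Q\ge2p^2$, then the matrix $M(y,\xi):=f(y(\xi))$ has nonnegative rank at least*

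$$\frac{(Q/(2p^2))^D}{4^K\,\|\psi\|_\infty^2\,\|f\|_\infty^2}.$$

*Proof.* Write $M(y,\xi)=\sum_{h=1}^ru_h(\xi)v_h(y)$ with $u_h,v_h\ge0$. Since the terms are nonnegative, $\sum_h\|u_h\|^2\|v_h\|^2\le\|M\|^2\le\|f\|_\infty^2$. The Cauchy–Schwarz inequality gives

$$\sum_h\|u_h\|\,\|v_h\|\le\sqrt r\,\|f\|_\infty .\tag{7}$$

Let $c_{h,\rho}$ be the functions that Lemma 3 provides for $u_h$. For every fixed $\xi$, the point $y(\xi)$ is uniform on $\Sigma$. Thus

$$f(z)=p^K\,\mathbb E_{y,\xi}\big[M(y,\xi)\,\mathbf 1\{y(\xi)=z\}\big]=\sum_\rho\gamma_\rho\mathbf 1_\rho(z),\qquad\gamma_\rho:=\sum_h\mathbb E_y[v_hc_{h,\rho}]\ge0 .$$

By Cauchy–Schwarz, Lemma 3 and (7), we have $\gamma_\rho\le(2p^2/Q)^{|\rho|/2}\sqrt r\,\|f\|_\infty$.

The subcubes with $|\rho|\le D$ contribute nonnegatively to $\mathbb E[\psi f]$. Each $z$ lies in exactly $2^K$ subcubes, so bounding the other terms gives

$$-1\ge\mathbb E[\psi f]\ge-\|\psi\|_\infty\,2^K\,(2p^2/Q)^{D/2}\sqrt r\,\|f\|_\infty .$$

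Solving for $r$ proves the lemma. $\square$

We next construct $f$ and $\psi$ with $D$ close to $K$. Fix an integer $s\ge4$ and a multiple $K\ge8s$ of $4s$, and let

$$\ell:=\lceil5+5\ln s\rceil,\qquad m:=\frac{\ell K}{4s},\qquad D:=K-\frac{2K}{s}.\tag{8}$$

Given scopes $S_1,\dots,S_m$, let $J_i:=\{j\mid i\in S_j\}$. For $F\subseteq[K]$, let $\Gamma(F)$ be the hypergraph with vertex set $[m]$ and edges $J_i$, $i\in F$. Call a connected component *large* if it has more than $m/2$ vertices, and *small* otherwise.

**Lemma 5.** *There are $m$ scopes of size $4s$ such that every $J_i$ has size $\ell$, and $\Gamma(F)$ has a large component whenever $|F|\ge2K/s$.*

*Proof.* Take $\ell$ independent, uniformly random ordered partitions of $[K]$ into parts of size $4s$. Use all the parts as scopes. Let $t:=K/s$, so that $m=\ell t/4$.

Fix $I\subseteq[K]$ with $|I|=t$ and $U\subseteq[m]$ with $|U|\le2m/3$. Let $\pi_h$ be the fraction of the parts of the $h$th partition whose indices lie in $U$. The probability that $J_i\subseteq U$ for all $i\in I$ is at most $\prod_h\pi_h^t$. By the AM–GM inequality, this is at most $(2/3)^{\ell t}$. The probability that this occurs for some $I$ and $U$ is therefore at most

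$$2^m\binom Kt\left(\tfrac23\right)^{\ell t}\le\Big(es\,\big(2^{1/4}\cdot\tfrac23\big)^{\ell}\Big)^t<1,$$

where we used $2^{1/4}\cdot\frac23<e^{-1/5}$. Choose partitions for which it never occurs.

Suppose that $|F|\ge2t$ and all components of $\Gamma(F)$ are small. Then some union $U$ of components has $m/3\le|U|\le2m/3$. Indeed, take one component of size at least $m/3$ if there is one, and otherwise add components until that size is reached. Each $J_i$ with $i\in F$ lies in $U$ or in its complement. One of these two sets contains $J_i$ for at least $t$ indices $i$, a contradiction. $\square$

Fix such scopes. Let $\Sigma_i$ consist of the even-size subsets of $J_i$, so $p=2^{\ell-1}$. Choose $j_0$ in the large component of $\Gamma([K])$. For $z\in\Sigma$, define

$$T(z):=\{j_0\}\,\triangle\,z_1\,\triangle\cdots\triangle\,z_K,\qquad f(z):=|T(z)|-1,\qquad\psi(z):=\sum_{U\subseteq[m],\ |U|<m/2}(-1)^{|U\cap T(z)|}.$$

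The set $T(z)$ has odd size, so $0\le f\le m$. Clearly $|\psi|\le2^m$.

**Lemma 6.** *We have $\mathbb E[\psi f]\le-1$, and $\mathbb E[\psi\mathbf 1_\rho]\ge0$ whenever $|\rho|\le D$.*

*Proof.* Let $|\rho|\le D$, and let $F$ be the set of free coordinates of $\rho$. By Lemma 5, $\Gamma(F)$ has a large component.

For $i\in F$, the sign $(-1)^{|U\cap z_i|}$ is identically $1$ if $U\cap J_i$ is $\emptyset$ or $J_i$, and has mean zero otherwise. So the term of $\psi$ indexed by $U$ is constant on $\rho$ if $U$ is a union of components of $\Gamma(F)$, and has mean zero on $\rho$ otherwise. The unions of components that have size less than $m/2$ are exactly the unions of small components. Hence, for any $z\in\rho$,

$$\mathbb E[\psi\mid\rho]=\prod_{C\text{ a small component of }\Gamma(F)}\big(1+(-1)^{|C\cap T(z)|}\big)\ge0 .\tag{9}$$

Taking $\rho=\Sigma$ and $z=(\emptyset,\dots,\emptyset)$ in (9) gives $\mathbb E[\psi]\ge1$.

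For each $j$, the event $j\in T(z)$ is a disjoint union of subcubes that fix exactly the coordinates in $S_j$. Since $|S_j|=4s\le K/2\le D$, formula (9) applies to them. In each of them, $\{j\}$ is a small component and its factor is zero. Summing over these subcubes and over $j$ gives $\mathbb E[\psi\cdot|T|]=0$. Thus $\mathbb E[\psi f]=-\mathbb E[\psi]\le-1$. $\square$

**Proposition 1.** *Let $s\ge4$, let $K\ge8s$ be a multiple of $4s$, and define $\ell$ and $m$ by (8). There is a list $\mathcal S$ of $m$ scopes of size $4s$ such that, for every $Q\ge2$,*

$$\mathrm{xc}(\mathrm{MAR}_Q(\mathcal S))\ge\big(Q^{1-2/s}\,8^{-\ell}\big)^K .$$

*Proof.* Take the scopes of Lemma 5. We may assume $Q\ge4^\ell\ge2p^2$, since otherwise the bound is less than $1$.

For fixed $y$, whether $j\in T(y(\xi))$ depends only on $\xi|_{S_j}$. So $f(y(\xi))$ is an affine function of $\mu(\xi)$, and this function is nonnegative on $\mathrm{MAR}_Q(\mathcal S)$. Theorem 2 and Lemmas 4 and 6 give

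$$\mathrm{xc}(\mathrm{MAR}_Q(\mathcal S))\ge\frac{Q^D\,4^{-\ell K}}{4^K\,4^m\,m^2}.$$

Since $\ell\ge4$ and $m\le\ell K/16$, the denominator is at most $4^K16^m\le2^{\ell K}$. $\square$

It remains to find this polytope among the hitting sets. A scope has a very large number of assignments, and we create a vertex for each. However, a short edge is enough to force the correct vertex into the cover, and the others use none of the budget.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large $d$ and infinitely many $k$, some $d$-uniform hypergraph $H$ with $O_d(k)$ vertices satisfies*

$$\mathrm{xc}(\mathrm{VC}_k(H))\ge\left(\frac{c\,d}{\log d\,\log\log d}\right)^k .$$

*Hence $\beta_d\ge cd/(\log d\log\log d)$.*

*Proof.* Let $s:=\lceil\log_2d\rceil$, and take $K,\ell,m,\mathcal S$ as in Proposition 1. Put

$$q:=\left\lceil\frac{d}{4s\ell}\right\rceil,\qquad Q:=q^\ell,\qquad k:=\ell K+m .$$

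For large $d$ we have $2\le q\le d$. Identify $[Q]$ with $[q]^\ell$, so that each value $\xi_i$ has digits $\xi_{i,1},\dots,\xi_{i,\ell}$.

The hypergraph has a *group* of vertices $A_{i,h}:=\{v_{i,h,b}\mid b\in[q]\}$ for each $i\in[K]$ and $h\in[\ell]$. It also has a vertex $w_{j,a}$ for each $j\in[m]$ and $a\in[Q]^{S_j}$. Its edges are the groups and the sets

$$e_{j,a}:=\{w_{j,a}\}\cup\{v_{i,h,b}\mid i\in S_j,\ h\in[\ell],\ b\ne a_{i,h}\}.$$

The rank is at most $d$, because $|e_{j,a}|=1+4s\ell(q-1)\le d$. There are $O_d(k)$ vertices and edges.

Consider the face of $\mathrm{VC}_k(H)$ on which all the valid inequalities $x(A_{i,h})\ge1$ are tight. A cover on this face has one vertex in each group, and these $\ell K$ vertices spell out some $\xi\in[Q]^K$. They miss $e_{j,a}$ exactly when $a=\xi|_{S_j}$. So the cover contains the $m$ vertices $w_{j,\xi|_{S_j}}$, which exhaust its budget. Conversely, every $\xi$ gives such a cover. The face therefore projects onto $\mathrm{MAR}_Q(\mathcal S)$, and

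$$\mathrm{xc}(\mathrm{VC}_k(H))\ \ge\ \left(\frac{q^{1-2/s}}8\right)^{\ell K}\ \ge\ \left(\frac q{32}\right)^{k-m}\ \ge\ \left(\frac q{39}\right)^k .$$

The first inequality is Proposition 1. The second uses $q\le2^s$. The third uses $m\le k/(4s)$, which gives $q^m\le2^{k/4}$. Since $q\ge d/(4s\ell)$ and $s\ell=O(\log d\log\log d)$, this is the stated bound, and $K$ may be arbitrarily large.

Finally, pad each edge to size $d$ with new vertices. The original polytope is the face on which their coordinates vanish. $\square$

## 4. Optimal Bases for Graphs with Small Vertex Cover Number

In this section $G=(V,E)$ is an $n$-vertex graph, and $\tau$ is the size of a minimum vertex cover. Vertices like $w_{j,a}$ will lie outside a small cover and so will cost nothing. This makes the bounds tight in the base. We work with independent sets throughout.

**Theorem 5.** *Every graph satisfies $\mathrm{xc}(\mathrm{VC}(G))\le3^{\tau/3}(2n+|E|+1)$. For each $\varepsilon\in(0,1)$ there are graphs with arbitrarily large $\tau$, with $n=O_\varepsilon(\tau)$, and with $\mathrm{xc}(\mathrm{VC}(G))\ge3^{(1-\varepsilon)\tau/3}$.*

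*Proof.* The upper bound is the polyhedral form of a known algorithmic argument (cf. [18]). Let $C$ be a minimum cover. Every independent set lies in $J\cup(V\setminus C)$ for some maximal independent set $J$ of $G[C]$. By Moon and Moser [16], there are at most $3^{\tau/3}$ choices of $J$. Each set $J\cup(V\setminus C)$ induces a bipartite graph, whose independent set polytope is given by the 0-1 bounds and the edge inequalities. Now apply Theorem 1.

For the lower bound, use Proposition 1 with $Q=3^g$. Choose $s$ and then $g$ so large that $3^{1-2/s}\,8^{-\ell/g}\ge3^{1-\varepsilon}$. Identify $[Q]$ with $[3]^g$. Take a triangle $\{v_{i,h,1},v_{i,h,2},v_{i,h,3}\}$ for each $i\in[K]$ and $h\in[g]$. For each $j\in[m]$ and $a\in[Q]^{S_j}$, add a vertex $w_{j,a}$ adjacent to all $v_{i,h,b}$ with $i\in S_j$ and $b\ne a_{i,h}$. Then $2gK\le\tau\le3gK$ and $n=O_\varepsilon(\tau)$.

The independent sets that meet every triangle span a face. Each of them spells out some $\xi\in[Q]^K$ and can contain $w_{j,a}$ only if $a=\xi|_{S_j}$. So the inequalities $\sum_ax_{w_{j,a}}\le1$ are valid on this face. Making them tight gives a face that projects onto $\mathrm{MAR}_Q(\mathcal S)$. Hence $\mathrm{xc}(\mathrm{VC}(G))\ge3^{(1-\varepsilon)gK}\ge3^{(1-\varepsilon)\tau/3}$. $\square$

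Buchanan [3] used the fact that a cardinality constraint preserves integrality of the independent set polytope for line graphs, and noted that this fails for the claw. The next theorem shows how much the constraint can cost on bipartite graphs, where $\mathrm{VC}(G)$ itself needs only $2n+|E|$ inequalities.

**Theorem 6.** *Every graph satisfies $\mathrm{xc}(\mathrm{VC}_k(G))\le2^\tau(2n+1)$ for all $k$. For each $\varepsilon\in(0,1)$ there are bipartite graphs with arbitrarily large $\tau$ and with $n\le2^{\varepsilon\tau}$ such that $\mathrm{xc}(\mathrm{VC}_k(G))\ge2^{(1-\varepsilon)\tau}$ for some $k$. Hence no bound $\gamma^\tau n^{O(1)}$ with $\gamma<2$ holds for all $G$ and $k$.*

*Proof.* For the upper bound, fix a minimum cover $C$ and group the independent sets of size $n-k$ by their intersection $J$ with $C$. Given $J$, they are obtained by adding any $n-k-|J|$ vertices of $V\setminus C$ that have no neighbor in $J$. The convex hull of each class is thus described by equations and the 0-1 bounds, and Theorem 1 applies.

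For the lower bound, use Proposition 1 with $Q=\binom b{b/2}\ge2^b/(b+1)$, where $b$ is even. Choose $s$ and then $b$ so large that

$$Q^{1-2/s}\,8^{-\ell}\ge2^{(1-\varepsilon)b}\qquad\text{and}\qquad b+1\le2^{\varepsilon b/2}.$$

Take disjoint sets $A_1,\dots,A_K$ of $b$ vertices each, and identify the values of $\xi_i$ with the subsets of $A_i$ of size $b/2$. For each $j$ and $a\in[Q]^{S_j}$, add a vertex $w_{j,a}$ with neighborhood $\bigcup_{i\in S_j}(A_i\setminus a_i)$. Let $L:=mQ^{4s}+1$, and attach $L(b+1)^{i-1}+1$ new leaves to each vertex of $A_i$.

This graph is bipartite, with $\bigcup_iA_i$ as one side, and $\tau=bK$. It has $O_\varepsilon(K(b+1)^K)$ vertices, which is at most $2^{\varepsilon\tau}$ for large $K$.

Let $\Lambda$ be the number of attached leaves. Consider an independent set $I$ that contains an endpoint of every edge to such a leaf, and let $\omega$ be the number of vertices $w_{j,a}$ in $I$. Then

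$$|I|=\Lambda+\omega-L\sum_{i=1}^K(b+1)^{i-1}|I\cap A_i| .$$

Since $0\le\omega<L$ and $0\le|I\cap A_i|\le b$, the size of $I$ determines $\omega$ and every $|I\cap A_i|$. Choose $k$ so that $n-k$ is the size corresponding to $\omega=m$ and $|I\cap A_i|=b/2$ for all $i$.

In the convex hull of the independent sets of size $n-k$, take the face on which the inequalities of all the leaf edges are tight. A set $I$ on this face defines $\xi\in[Q]^K$ by $\xi_i:=I\cap A_i$. It can contain $w_{j,a}$ only if $a=\xi|_{S_j}$, and it contains all $m$ of these vertices because $\omega=m$. Every $\xi$ arises in this way. So the face projects onto $\mathrm{MAR}_Q(\mathcal S)$, whose extension complexity is at least $2^{(1-\varepsilon)bK}$. The last claim follows by letting $\varepsilon$ tend to zero. $\square$

Here $k$ is far larger than $\tau$, so there is no conflict with the bound $O(1.47^k+kn)$ of [3].

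## 5. Conclusion

The best base for extended formulations of $d$-HITTING SET is $d^{1-o(1)}$, and it is at most $0.9d$. For graphs parameterized by the vertex cover number, the best base is $3^{1/3}$ without a cardinality constraint and $2$ with one.

We leave open whether $\beta_d=o(d)$. The constant $0.9$ has not been optimized, but the decomposition behind it cannot give a sublinear base.

**Remark 1.** *If $d\ge2$ divides $k$, then for some $d$-uniform hypergraph every collection as in Lemma 2 has at least $(d/e)^k$ members.*

*Proof.* Take $k/d$ disjoint $d\times d$ grids, with the rows and columns as edges. The minimum covers have size $k$ and are the $(d!)^{k/d}\ge(d/e)^k$ tuples of permutation matrices. Let $\mathcal B$ be a complete family consistent with one of them. Any choice of one vertex per block is a cover, so $|\mathcal B|=k$. No two minimum covers differ by a single exchange, so every block is a singleton. Thus $\mathcal B$ accounts for only one minimum cover. $\square$

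The exact value of $\beta_2$ also remains unknown, as Theorem 4 is informative only for large $d$. Finally, Lemma 3 takes pointwise minima of scalar functions and does not carry over directly to matrix-valued factors. It would be interesting to know whether semidefinite formulations can reach a base $d^{1-\Omega(1)}$.
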